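# Language Identification with Local Traces: The Growth Rate Determines the Palette

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Kleinberg and Pabbaraju showed that every countable collection of languages over $k$ letters becomes identifiable in the limit when each prefix of each example carries one of $k+1$ colors. They asked whether the palette must grow with $k$. Two colors have since been shown to suffice for unrestricted annotations. The original annotation, however, is *local*: the color of a prefix is determined by the ways in which that prefix can be completed.

We determine the palette that local annotation requires. For languages with at most $\lambda^{n+o(n)}$ prefixes of length $n$, an explicit local rule with $\lfloor\lambda\rfloor+1$ colors gives identification, whatever the alphabet size. No Borel local rule uses fewer colors, and no local rule of any kind uses fewer than $\lambda$. In particular, the palette must grow linearly with $k$, and $k+1$ is exactly optimal among Borel local rules.

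We also show that giving up locality moves the cost into the sample complexity. For arbitrary annotations, $k+1$ is the smallest palette with which the $i$-th language of every collection can be identified from $O(\log i)$ distinct examples. With fewer than $k$ colors, $i^{\Omega(1)}$ examples can be necessary.

## 1 Introduction

In the model of Gold (1967), an adversary chooses a language $K$ from a known countable collection and lists its strings in any order. After each string, a learner names a member of the collection. The learner *identifies $K$ in the limit* if it is wrong only finitely often. Gold showed that this is impossible already for the regular languages, and Angluin (1980) determined the collections for which it is possible. Language models are often trained on annotated text, and several recent papers ask how much annotation is needed to overcome these impossibility results.

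**Color traces.** Charikar, Kleinberg and Pabbaraju (2026a) proposed a formulation that does not refer to any machine. Each language $L\subseteq\Sigma^*$ has a coloring $c_L:\Sigma^*\to P$ with a finite palette $P$, and each example $x\in L$ arrives with
$$\mathrm{trace}_{c_L}(x)=\big(c_L(\varepsilon),c_L(x_{\le1}),\dots,c_L(x)\big).$$
They color a prefix by the number of things that can happen next, counting each possible next letter and the option of stopping. This takes $k+1$ colors when $|\Sigma|=k$, and it makes every countable collection identifiable. Their first open problem asks for a lower bound: must the palette grow linearly with $k$?

For unrestricted colorings the answer is no. Two colors suffice for infinite languages (Charikar, Kleinberg and Pabbaraju, 2026b; Mehrotra, Saberi, Velegkas and Yi, 2026). But an unrestricted trace need not say anything about the example that carries it. It can simply transmit a description of the target language (Example 1 below).

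**Local traces.** A comment in a program, or a step of written reasoning, concerns the text at hand and where that text can go. We call an annotation rule *local* if the color of a prefix $u$ depends only on $u$ and on the strings of the language that begin with $u$. The rule may look arbitrarily far ahead and need not be computable. The $(k+1)$-coloring is local, and so is the next-symbol annotation of Bhattamishra, Hahn and Kanade (2026). For local rules, the results above leave open whether a constant number of colors suffices.

**The present work: annotation at the entropy rate.** We show that the palette needed by local rules is governed by the exponential growth rate $\lambda$ of the languages. Identification is possible with $q>\lambda$ colors and impossible with $q<\lambda$. In other words, a local annotation needs as many bits per token as the entropy $\log_2\lambda$ of the text, and any more than that is enough.

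For general languages $\lambda=k$, which gives the linear lower bound. For languages of low entropy over a large vocabulary, we get a rule that uses far fewer than $k+1$ colors. The rule counts continuations, reports the last base-$q$ digit of the count, and carries the rest to the preceding prefix. When $q=k+1$, it is exactly the original coloring.

### 1.1 Main Results

For $L\subseteq\Sigma^*$, let $\mathrm{Pref}(L)$ be the set of prefixes of strings in $L$, and let $u^{-1}L=\{y:uy\in L\}$ be the *residual* of $L$ at $u$. The *growth rate* of $L$ is
$$\lambda(L)=\limsup_{n\to\infty}|\mathrm{Pref}(L)\cap\Sigma^n|^{1/n}.$$

A *$q$-color scheme* assigns to every language $L$ a coloring $c_L$ with values in a fixed palette of size $q$. The scheme is:

- *local* if $c_L(u)=c_{L'}(u)$ whenever $u^{-1}L=u^{-1}L'$;
- a *state scheme* if $c_L(u)=f(u^{-1}L)$ for some function $f$;
- *Borel* if, for each $u$, the map $L\mapsto c_L(u)$ is Borel on $\{0,1\}^{\Sigma^*}$.

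State schemes are local. On a regular language, they can be implemented by coloring the states of the minimal automaton. We use the Borel condition as a broad notion of an explicit rule, following Charikar et al. (2026b).

A scheme *identifies* a family $\mathcal F$ if every countable collection of nonempty languages from $\mathcal F$ is identifiable in the limit with the traces of the scheme. Thus the rule is fixed before the collection is chosen, as the $(k+1)$-coloring is.

**Theorem 1 (The Growth Rate Determines the Palette).** *Let $1\le\lambda\le k$. Let $\mathcal F$ be either the family of all languages of growth rate at most $\lambda$, or the family of all subsets of a regular language of growth rate $\lambda$.*

1. *If $q>\lambda$, a Borel $q$-color state scheme identifies $\mathcal F$.*
2. *If $q<\lambda$, no local $q$-color scheme identifies $\mathcal F$.*
3. *If $q=\lambda$, no Borel local $q$-color scheme identifies $\mathcal F$.*

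*In parts 2 and 3, the scheme fails on a collection whose languages are all infinite.*

Taking $\lambda=k$, every local scheme that identifies all languages needs at least $k$ colors, and the optimum for Borel local schemes is exactly $k+1$. Part 2 makes no regularity assumption. This contrasts with terminal colorings, where the axiom of choice reduces the required palette from infinite to two (Charikar et al., 2026b).

Behind Theorem 1 is an exact criterion. Define the *$q$-width* of finite languages recursively by $w(\emptyset)=0$ and
$$w(L)=\left\lceil \frac{b(L)}{q}\right\rceil,\qquad b(L)=\mathbf 1[\varepsilon\in L]+\sum_{a\in\Sigma}w(a^{-1}L).\tag{1}$$
The width of an infinite language is the supremum of the widths of its finite subsets, and $b(L)$ is again given by (1). The *carry scheme* is
$$c_L(u)=b(u^{-1}L)\bmod q,$$
with color $0$ when $b(u^{-1}L)=\infty$.

**Theorem 2 (Characterization and Universality of the Carry Scheme).** *For every language $H$ and every $q\ge1$, the following are equivalent:*

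1. *Some Borel local $q$-color scheme identifies the family of subsets of $H$.*
2. *The $q$-color carry scheme identifies this family.*
3. *$H$ has finite $q$-width.*

So one rule, which does not depend on $H$, is optimal for every $H$. The construction also tolerates errors.

**Theorem 3 (Corrupted Traces).** *If $q>\lambda^{2\ell+1}$, a Borel $q$-color state scheme identifies the languages of growth rate at most $\lambda$, even if up to $\ell$ colors in each trace are changed adversarially.*

We next drop all restrictions on the colorings and ask how quickly the learner can succeed. Consider a collection $L_1,L_2,\dots$ of distinct infinite languages. A learner has *sample bound* $n(\cdot)$ if it outputs $i$ whenever the target is $L_i$ and it has seen at least $n(i)$ distinct strings. The threshold $k+1$ appears again.

**Theorem 4 (Palette Versus Sample Complexity).** *Fix $k,q\ge2$ and put $\alpha=\log_qk-1$. Every such collection has $q$-colorings and a learner achieving the upper bound below, for $i\ge2$. There is a collection of regular languages for which all $q$-colorings and all learners obey the lower bound. The implied constants depend only on $k$ and $q$.*

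| Palette | Upper bound on $n(i)$ | Lower bound on $\max_{i\le M}n(i)$ |
|---|---|---|
| $q\ge k+1$ | $O(\log i)$ | $\Omega(\log M)$ |
| $q=k$ | $O(\log^3 i)$ | $\Omega(\log^2M)$ |
| $q\le k-1$ | $O(i^{\alpha}\log i)$ | $\Omega(M^{\alpha})$ |

Finally, the hard collection in Theorem 1 must be allowed to depend on the scheme.

**Theorem 5 (Two Colors for a Known Collection).** *For every countable collection, there is a Borel two-color state scheme that makes it identifiable in the limit.*

### 1.2 Related Work

Peng, Saberi and Velegkas (2026) study identification from the traces of a machine. Bhattamishra et al. (2026) annotate each prefix with its membership bit and its possible next symbols, which is a state scheme with $2^{k+1}$ colors.

The closest work is Charikar et al. (2026a). We use their characterization of identifiability, and our Carry Lemma generalizes their Coloring Lemma. They also prove a lower bound of $k+1$ for state colorings, by applying the pigeonhole principle to $k+1$ nested languages. That bound concerns a sufficient condition for identification, and the collection that witnesses it is finite and hence identifiable with no traces at all. Our lower bounds concern identification itself. For corrupted traces they use $O(k^{2\ell+1})$ colors, and Theorem 3 replaces $k$ by $\lambda$. Their two-color result for infinite regular languages enlarges the automata, whereas Theorem 5 colors the minimal ones.

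Charikar et al. (2026b) study *terminal* colorings, which give one color to each whole example. They show that two colors suffice nonconstructively and that no finite palette suffices for a Borel rule. Their lower bound uses the Galvin–Prikry theorem and does not apply to traces. (That paper uses the word "local" differently, to mean collection-dependent.)

Mehrotra et al. (2026) study sample bounds in the above sense, under the name non-uniform identification. They show that a collection-independent two-color trace rule gives every collection of infinite languages a finite sample bound. Theorem 4 describes how the best such bound depends on the palette. By Theorem 1, neither of these collection-independent two-color rules can be made local when $k\ge3$.

Several of our tools are classical. Recursion (1) is an integer form of Kraft's inequality, and it resembles the approximate eigenvectors of constrained coding (Adler, Coppersmith and Hassner, 1983). Section 4 uses Baire category arguments. Section 5 uses Plotkin's averaging argument and standard branching-process estimates. Theorem 5 relies on the quasi-kernel theorem of Chvátal and Lovász (1974).

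## 2 Background and Motivating Examples

Fix a scheme. We say that a subset $L\subseteq L'$ is *faithful in* $L'$ if $c_L(u)=c_{L'}(u)$ for all $u\in\mathrm{Pref}(L)$. Equivalently, each string of $L$ has the same trace in both languages.

**Fact 6 (Charikar et al., 2026a, Theorem 1).** *A countable collection $\mathcal C$ of nonempty languages is identifiable in the limit with color traces if and only if each $L\in\mathcal C$ has a finite subset that is contained in no proper faithful subset of $L$ belonging to $\mathcal C$.*

For an infinite language $L$, call a finite set $T\subseteq L$ a *tell-tale* if no infinite proper faithful subset of $L$ contains $T$. Suppose that $L$ has no tell-tale. Choose one such subset $L_T$ for each finite $T\subseteq L$. By Fact 6, the countable collection $\{L\}\cup\{L_T\}_T$ is not identifiable. For our lower bounds, it therefore suffices to find one infinite language without a tell-tale.

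The first example shows what locality rules out.

**Example 1 (Traces That Ignore the Example).** List $\Sigma^*$ as $s_0,s_1,\dots$, and let $c_L(u)=\mathbf 1[s_{|u|}\in L]$. The trace of any string of length $n$ reveals which of $s_0,\dots,s_n$ belong to $L$. An infinite target is thus spelled out to the learner, regardless of the content of the examples.

The second shows how a local rule can still save colors.

**Example 2 (Carrying).** Fix $a\in\Sigma$, and let $H=a^*(\Sigma\cup\{\varepsilon\})$. Over the subsets of $H$, the number of continuations of $a^n$ takes every value from $1$ to $k+1$, so the original coloring uses its whole palette.

The prefixes $a^{n-1},a^{n-2},\dots$ can also see this number. They could therefore share the work by reporting one binary digit each. Each of them has its own number to report as well, and we resolve the conflict by adding the numbers, as in long addition. This is recursion (1) with $q=2$. Here $b(H)=k+w(H)$ and $w(H)=k$, so the carries stay bounded. By Theorem 2, two colors suffice for every $k$.

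## 3 The Carry Lemma

We begin with the basic properties of width.

**Lemma 7 (Properties of Width).** *Width is monotone under inclusion and is positive on nonempty languages. Recursion (1) holds for every language, with values in $\mathbb N\cup\{\infty\}$. Moreover,*
$$w(L)\le\sum_{u\in\mathrm{Pref}(L)}q^{-|u|}.$$
*In particular, $w(L)<\infty$ if $q>\lambda(L)$.*

*Proof.* For finite languages, monotonicity and positivity follow by induction on the length of the longest string. Both pass to suprema. Applying (1) to $L\cap\Sigma^{\le n}$ and letting $n\to\infty$ gives (1) for $L$, because every term is a nondecreasing sequence of integers.

For finite nonempty $L$,
$$w(L)\le\frac{b(L)+q-1}{q}\le1+\frac1q\sum_{a}w(a^{-1}L).$$
The stated bound follows by induction, and then by taking suprema. ∎

When $q=k+1$, induction shows that every nonempty language has width $1$. Then $b(u^{-1}L)$ counts the possible next letters and the option of stopping, and we recover the coloring of Charikar et al. (2026a).

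With fewer colors, proper faithful subsets can exist. The next lemma shows that they always have smaller width.

**Lemma 8 (Carry Lemma).** *Use the carry scheme. If $\emptyset\ne L\subsetneq L'$, the width of $L'$ is finite, and $L$ is faithful in $L'$, then $w(L)<w(L')$.*

*Proof.* By (1) and monotonicity, all residuals of $L$ and $L'$ have finite width. Take $s\in L'\setminus L$, and let $u$ be the longest prefix of $s$ in $\mathrm{Pref}(L)$.

Every term of $b(u^{-1}L)$ is at most the corresponding term of $b(u^{-1}L')$, and one of these inequalities is strict. If $u=s$, it is the indicator term. Otherwise it is the term for the next letter $a$ of $s$, since $(ua)^{-1}L$ is empty and $(ua)^{-1}L'$ is not. Hence $b(u^{-1}L)<b(u^{-1}L')$.

Now let $v$ be any prefix of $u$ with $b(v^{-1}L)<b(v^{-1}L')$. By faithfulness these two integers are congruent modulo $q$, so they differ by at least $q$. Therefore $w(v^{-1}L)<w(v^{-1}L')$. If $v=v'a$, this gives $b(v'^{-1}L)<b(v'^{-1}L')$, and we repeat the argument at $v'$. At $v=\varepsilon$ we obtain $w(L)<w(L')$. ∎

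**Proposition 9 (Identification at Finite Width).** *For every countable collection $\{L_1,L_2,\dots\}$ colored by the carry scheme, there is a learner that identifies every target of finite width.*

*Proof.* Let $S_t$ be the set of strings seen by time $t$. The learner outputs the least $i\le t$, if there is one, such that:

1. $S_t\subseteq L_i$;
2. the observed traces are those given by $c_{L_i}$;
3. $w(L_i\cap\Sigma^{\le t})\le w(S_t)$.

Let $z$ be the least index of the target $K$. Since $w(K)$ is finite, it is attained on a finite subset of $K$. So $w(S_t)=w(K)$ for all large $t$, and $z$ eventually passes every test.

Consider $j<z$. If $L_j\not\supseteq K$, then $j$ eventually fails test 1. If $w(L_j)>w(K)$, it eventually fails test 3. In the remaining case $L_j\supsetneq K$ and the widths are equal. Then $K$ is not faithful in $L_j$ by Lemma 8, so $j$ eventually fails test 2. Each of these failures is permanent, and the learner converges to $z$. ∎

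Like the learner of Charikar et al. (2026a), this one needs access only to membership and to the coloring functions.

The carry scheme is a state scheme. It is Borel because $b(u^{-1}L)$ is an increasing limit of functions that each depend on finitely many membership bits of $L$. Lemma 7 and Proposition 9 thus prove part 1 of Theorem 1 and the implications $3\Rightarrow2\Rightarrow1$ of Theorem 2.

### 3.1 Extension to Corrupted Traces

To tolerate errors, we run $D=2\ell+1$ interleaved carry processes, each moving $D$ letters at a time.

*Proof of Theorem 3.* Replace (1) by
$$w_D(L)=\lceil b_D(L)/q\rceil,\qquad b_D(L)=|L\cap\Sigma^{<D}|+\sum_{y\in\Sigma^D}w_D(y^{-1}L).$$
Color $u$ by $b_D(u^{-1}L)\bmod q$, again using $0$ for an infinite value. The proof of Lemma 7 applies and gives
$$w_D(L)\le\big(|\Sigma^{<D}|+1\big)\sum_{j\ge0}q^{-j}\,|\mathrm{Pref}(L)\cap\Sigma^{jD}|.$$
Taking a residual does not increase the growth rate. So if $q>\lambda(L)^D$, the integer
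$$\Phi(L)=\sum_{|y|<D}\big(\mathbf 1[y\in L]+w_D(y^{-1}L)\big)$$
is finite. Like $w$, the function $\Phi$ is monotone and equals the supremum of its values on finite subsets.

Suppose that $\emptyset\neq L\subsetneq L'$ and $\Phi(L)=\Phi(L')<\infty$. Then the two sums agree term by term, and $w_D$ is finite on all residuals of both languages. Choose $s$ and $u$ as in Lemma 8. We have $|u|\ge D-1$, since otherwise the term for $u$ or for the next prefix of $s$ would differ.

Let $v$ be one of the $D$ longest prefixes of $u$. Either $|s|<|v|+D$, or the prefix of $s$ of length $|v|+D$ lies in $\mathrm{Pref}(L')\setminus\mathrm{Pref}(L)$. In both cases $b_D(v^{-1}L)<b_D(v^{-1}L')$.

Suppose that the colors agreed at every prefix of $v$ whose length is congruent to $|v|$ modulo $D$. The argument of Lemma 8 would then give $w_D(y^{-1}L)<w_D(y^{-1}L')$ for some $|y|<D$, a contradiction. Hence the two traces of any string of $L$ that extends $u$ differ in every residue class of positions, and so in at least $2\ell+1$ places.

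An observed trace cannot be within Hamming distance $\ell$ of both. The proof of Proposition 9 now applies, with $\Phi$ in place of $w$ and with test 2 allowing $\ell$ disagreements per trace. ∎

## 4 Lower Bounds for Local Traces

Throughout this section, fix a local $q$-color scheme. Write $[y]=y\Sigma^*$. Locality says that two languages which coincide on $[y]$ give the same color to every string in $[y]$.

We will construct long chains of languages whose colors agree within $[x]$. Two members of such a chain must also agree on the prefixes of $x$, and so form a faithful pair. The main difficulty is to make the smaller language contain a tell-tale of the larger one. We arrange this by building the chain from languages that all have the same tell-tale.

### 4.1 Building Chains

Let $C$ be a language disjoint from $[y]$. A *$y$-chain over $C$* is a nonempty sequence $G_1\subsetneq\dots\subsetneq G_m$ such that:

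- $G_i\setminus[y]=C$ and $G_i\cap[y]\neq\emptyset$ for all $i$;
- $c_{G_i}(u)=c_{G_j}(u)$ whenever $i<j$ and $u\in[y]\cap\mathrm{Pref}(G_i)$.

**Lemma 10 (Long Chains Contain Faithful Pairs).** *In an $x$-chain of length greater than $q^{|x|}$, some member is faithful in a later member.*

*Proof.* Two members give the same colors to the $|x|$ proper prefixes of $x$. Strings in $[x]$ are covered by the definition of a chain. Any other string $u$ has $[u]\cap[x]=\emptyset$, so the two members coincide on $[u]$ and give $u$ the same color. ∎

**Lemma 11 (Merging Lemma).** *Let $a_1,\dots,a_r$ be distinct letters, with $r\ge0$, and let $C_0$ be disjoint from $[y]$. For $s=1,\dots,r$, let $\mathcal G_s$ be a $ya_s$-chain over $C_{s-1}$, and let $C_s$ be its last member. Concatenate these chains, and optionally append $C_r\cup\{y\}$. If the resulting list has $N\ge1$ members, then $\lceil N/q\rceil$ of them form a $y$-chain over $C_0$.*

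*Proof.* The list is strictly increasing. Each member meets $[y]$ and equals $C_0$ outside $[y]$.

Let $G\in\mathcal G_i$ precede $G'$ in the list, and let $u\in[y]\cap\mathrm{Pref}(G)$ with $u\ne y$. Then $u\in[ya_s]$ for some $s\le i$. If $s<i$, both $G$ and $G'$ coincide with $C_s$ on $[ya_s]$. If $s=i$, then $G'$ coincides on $[ya_s]$ with $G$ or with a later member of $\mathcal G_s$. In either case, locality and the chain property give $c_G(u)=c_{G'}(u)$.

Only the color of $y$ remains. Keep $\lceil N/q\rceil$ members that agree on it. ∎

### 4.2 Arbitrary Local Schemes

Call $H$ *$q$-thick* if there is a nonempty set $Y\subseteq\mathrm{Pref}(H)$ such that, for each $y\in Y$, some $n$ satisfies
$$|Y\cap[y]\cap\Sigma^n|>q^n.$$
Such an $n$ exceeds $|y|$, so each member of $Y$ has arbitrarily long extensions in $Y$. For example, $\Sigma^*$ is $q$-thick when $q<k$.

**Proposition 12 (Lower Bound without Regularity).** *If $H$ is $q$-thick, then some infinite subset of $H$ has no tell-tale.*

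*Proof.* A *context* is a pair $(y,C)$ with $y\in Y$ and $C\subseteq H\setminus[y]$. The set $C$ may be infinite. A language $L\subseteq H$ *fills* the context if $L\setminus[y]=C$ and $L\cap[y]\ne\emptyset$. A context $(y',C')$ *refines* $(y,C)$ if $y'\in[y]$ and $C'\setminus[y]=C$. Refinement is transitive.

For a finite set $T$, let $\mathcal A_T$ be the family of infinite subsets of $H$ that have $T$ as a tell-tale.

**Step 1: every context has a refinement that no member of $\mathcal A_T$ fills.** Suppose instead that every refinement of $(x,C)$ is filled by a member of $\mathcal A_T$. Choose $n$ such that $Z=Y\cap[x]\cap\Sigma^n$ has more than $q^n$ elements. We prove the following by downward induction on $|y|$.

> For every $y\in[x]\cap\mathrm{Pref}(Z)$ and every $C_0\subseteq H\setminus[y]$ with $C_0\setminus[x]=C$, there is a $y$-chain over $C_0$ whose members lie in $\mathcal A_T$ and whose length is at least $q^{|y|-n}|Z\cap[y]|$.

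If $|y|=n$, then $(y,C_0)$ refines $(x,C)$. A member of $\mathcal A_T$ that fills it is a chain of length one.

If $|y|<n$, let $a_1,\dots,a_r$ be the letters with $ya_s\in\mathrm{Pref}(Z)$. For $s=1,\dots,r$ in turn, apply the induction hypothesis to $ya_s$ and $C_{s-1}$, and let $C_s$ be the last member of the chain obtained. This is allowed because $C_{s-1}\subseteq H$ differs from $C_0$ only within $[ya_1]\cup\dots\cup[ya_{s-1}]$. The lengths of these chains add up to at least $q^{|y|+1-n}|Z\cap[y]|$. Lemma 11, without the optional member, completes the induction.

Taking $y=x$ and $C_0=C$ gives an $x$-chain in $\mathcal A_T$ of length greater than $q^{|x|}$. By Lemma 10, it contains $G\subsetneq G'$ with $G$ faithful in $G'$. Since $G\in\mathcal A_T$, the language $G$ is infinite and contains $T$. So $T$ is not a tell-tale of $G'$, a contradiction.

**Step 2: diagonalization.** List all finite sets of strings as $T_1,T_2,\dots$, and start from any context $(y_0,C_0)$. Given $(y_{t-1},C_{t-1})$, choose $s_t\in H\cap[y_{t-1}]$, and then $y\in Y\cap[y_{t-1}]$ with $|y|>|s_t|$. The pair $(y,C_{t-1}\cup\{s_t\})$ refines the current context. By Step 1, it has a further refinement $(y_t,C_t)$ that no member of $\mathcal A_{T_t}$ fills.

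Let $L=\bigcup_tC_t$. This subset of $H$ is infinite because the lengths $|s_t|$ increase. For every $t$, we have $L\setminus[y_t]=C_t$ and $s_{t+1}\in L\cap[y_t]$. Thus $L$ fills every context $(y_t,C_t)$, and so it lies in no $\mathcal A_{T_t}$. ∎

### 4.3 Borel Local Schemes

We now use the optional member in Lemma 11. With it, chain lengths obey exactly the recursion that defines width.

**Lemma 13 (Chains as Long as the Width).** *Let $F$ be finite, let $v\in[y]\cap\mathrm{Pref}(F)$, and let $C$ be disjoint from $[y]$. For every local $q$-color scheme, there is a $y$-chain over $C$ of length $w(y^{-1}F)$ whose members $G$ all satisfy $G\subseteq C\cup F$ and $v\in\mathrm{Pref}(G)$.*

*Proof.* Use downward induction on $|y|$. List the letters $a_1,\dots,a_r$ with $ya_s\in\mathrm{Pref}(F)$, putting first the letter that follows $y$ in $v$ if $v\ne y$. Apply the induction hypothesis to each $ya_s$ in turn, over the last member of the previous chain (over $C$ for $s=1$). If $v\neq y$, prescribe the prefix $v$ in the first application. In all other applications, prescribe $ya_s$.

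Apply Lemma 11, including the optional member exactly when $y\in F$. The list has $b(y^{-1}F)$ members, so the resulting chain has $w(y^{-1}F)$ members. The first member of the list has $v$ as a prefix of one of its strings, and hence all members do. ∎

Lemmas 8 and 13 explain the width. When $w(H)$ is finite, it is the minimum, over all local $q$-color schemes, of the length of the longest chain of nonempty subsets of $H$ in which each is faithful in the next.

**Proposition 14 (Lower Bound at Infinite Width).** *If the scheme is Borel and $w(H)=\infty$, then some infinite subset of $H$ has no tell-tale.*

*Proof.* By (1), there are strings $z_0=\varepsilon,z_1,z_2,\dots$, each extending the previous one by a letter, with $w(z_t^{-1}H)=\infty$ for all $t$. The sets $H_t=H\cap([z_t]\setminus[z_{t+1}])$ partition $H$. Infinitely many of them are nonempty, because $H$ meets every $[z_t]$.

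**A space of languages.** Let $X_n$ be the set of languages $L\subseteq H\cap[z_n]$ such that each $L\cap H_t$ is finite. View it as the product, over $t\ge n$, of the countable discrete spaces of finite subsets of $H_t$. It is a nonempty Polish space without isolated points. In particular, the countably many finite languages form a meager subset of $X_0$. The basic open sets of $X_0$ are
$$\{C\cup R:R\in X_n\},\qquad C\subseteq H\setminus[z_n]\text{ finite}.$$

For a finite set $T$, let $\mathcal B_T$ consist of those $L\in X_0$ such that $T\subseteq L$ and there is no nonempty finite $D\subseteq L\setminus T$ with $L\setminus D$ faithful in $L$. This condition involves only countably many membership bits and Borel color functions, so $\mathcal B_T$ is Borel.

Suppose that every infinite subset of $H$ has a tell-tale. Then the countably many sets $\mathcal B_T$ cover all infinite members of $X_0$. By the Baire category theorem, one of them is nonmeager. Being Borel, it is comeager in some basic open set. Fix this $T$ and the corresponding $n$ and $C$, and put $x=z_n$.

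**A common tail.** Choose a finite $F\subseteq H\cap[x]$ with $w(x^{-1}F)>q^{n}$. Let $N$ exceed the length of every string in $F$. For each $E\subseteq F$, the map $R\mapsto C\cup E\cup R$ is a homeomorphism from $X_N$ onto an open subset of our basic open set. A finite intersection of comeager subsets of $X_N$ is nonempty, so there is a single $R\in X_N$ with
$$C\cup E\cup R\in\mathcal B_T\qquad\text{for all }E\subseteq F.$$

**A chain with this tail.** The rule $c'_E=c_{C\cup E\cup R}$ is a local scheme as a function of $E$. Let $v$ be the longest prefix of $z_N$ in $\mathrm{Pref}(F)$, and note that $v\in[x]$. Applied to $c'$, Lemma 13 gives an $x$-chain $E_1\subsetneq\dots\subsetneq E_m\subseteq F$ over $\emptyset$, with $m>q^n$ and $v\in\mathrm{Pref}(E_1)$.

We claim that the languages $G_i=C\cup E_i\cup R$ form an $x$-chain over $C$ for the original scheme. Let $i<j$ and $u\in[x]\cap\mathrm{Pref}(G_i)$. If $u\in\mathrm{Pref}(E_i)$, then $c_{G_i}(u)=c_{G_j}(u)$ by the definition of $c'$. Otherwise $u\in\mathrm{Pref}(R)$, and $u$ is not a prefix of $v$. So either $u$ is a prefix of $z_N$ longer than $v$, or $u$ extends $z_N$. In both cases $u\notin\mathrm{Pref}(F)$. Hence $G_i$ and $G_j$ coincide on $[u]$ and give $u$ the same color. This proves the claim.

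By Lemma 10, some $G_i$ is faithful in a later $G_j$. The set $G_j\setminus G_i$ is finite and nonempty, and it avoids $T$ because $T\subseteq G_i$. This contradicts $G_j\in\mathcal B_T$. ∎

Proposition 14 gives the implication $1\Rightarrow3$ and completes the proof of Theorem 2.

### 4.4 From Width to Growth Rate

*Proof of Theorem 1, parts 2 and 3.* First let $H$ be regular with growth rate $\lambda\ge1$. Take a DFA for $H$, and keep only the states that are reachable and can reach an accepting state. Paths from the initial state correspond to the strings of $\mathrm{Pref}(H)$. Hence some strongly connected component $S$ has a transition-count matrix $A$ that is irreducible with spectral radius $\lambda$.

**Case 1: $q<\lambda$.** Fix $p\in S$, and let $Y$ be the set of strings that lead to $p$. For $y\in Y$,
$$|Y\cap[y]\cap\Sigma^{|y|+m}|=(A^m)_{pp}.$$
By the Perron–Frobenius theorem, $\limsup_m ((A^m)_{pp})^{1/m}=\lambda$. So $H$ is $q$-thick, and Proposition 12 applies.

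**Case 2: $q=\lambda$.** By Proposition 14, it suffices to show that $w(H)=\infty$. Suppose not. For $p\in S$, let $\mathbf w_p$ be the width of the language accepted from $p$, which is then finite. Recursion (1) gives $q\mathbf w\ge A\mathbf w$ coordinatewise. The inequality is strict in some coordinate, because some state of $S$ is accepting or has a transition to a retained state outside $S$. Multiplying by a positive left Perron eigenvector $\pi$ gives $q\,\pi\mathbf w>\lambda\,\pi\mathbf w$, a contradiction.

Finally, let $\mathcal F$ be the family of all languages of growth rate at most $\lambda$. If $q=\lambda$, it contains all subsets of $\Gamma^*$, where $\Gamma$ is a set of $q$ letters, and Case 2 applies. If $q<\lambda$, choose $m$ and $W\subseteq\Sigma^m$ with $q^m<|W|\le\lambda^m$. Then $\mathcal F$ contains all subsets of the regular language $W^*$, whose growth rate $|W|^{1/m}$ exceeds $q$, and Case 1 applies. ∎

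## 5 Sample Complexity of Arbitrary Traces

In this section the colorings are unrestricted. Write $c_i$ for the coloring of $L_i$, and define
$$A_{ij}=\{u\in\Sigma^*:\mathrm{trace}_{c_i}(u)=\mathrm{trace}_{c_j}(u)\}.$$
This set is closed under prefixes. For random colorings it grows as a branching process with mean $\mu=k/q$, which explains the three regimes.

*Proof of Theorem 4.* **Upper bounds.** The learner outputs the least index whose coloring produces all the observed traces. It suffices to construct colorings with $|A_{ij}|<n(i)$ for all $j<i$.

We color strings in order of length. For a string $u$, partition the indices $1,2,\dots$ into classes according to the colors they give to the proper prefixes of $u$. By induction, each class is infinite. Sort each class and cut it into consecutive groups of $q$ indices. Within each group, assign the $q$ colors at $u$ by an independent, uniformly random bijection.

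Among the indices that give $u$ the same trace as $i$ does, the index $i$ has rank $\lceil i/q^{|u|+1}\rceil$. So for $j<i$, every string in $A_{ij}$ has length at most $h=\lceil\log_qi\rceil$.

Condition on the colors of all strings of length less than $d$. The strings of length $d$ whose parent lies in $A_{ij}$ then join $A_{ij}$ independently, each with probability $0$ or $1/q$. Hence $|A_{ij}|$ is stochastically dominated by $Z_h$, where $Z_d$ is the total size of generations $0,\dots,d$ of a branching process with offspring distribution $\mathrm{Bin}(k,1/q)$.

For $\theta>0$, put $\varphi_d=\ln\mathbb E e^{\theta Z_d}$. Then $\varphi_0=\theta$, and whenever $\varphi_d\le1$,
$$\varphi_{d+1}=\theta+k\ln\Big(1+\frac{e^{\varphi_d}-1}{q}\Big)\le\theta+\mu\varphi_d(1+\varphi_d).\tag{2}$$
We choose $\theta$ so that $\varphi_h\le1$.

- If $\mu<1$, fix $\gamma\in(0,1]$ with $\mu(1+\gamma)<1$, and let $\theta=\gamma(1-\mu(1+\gamma))$. Then (2) gives $\varphi_d\le\gamma$ for all $d$.
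- If $\mu\ge1$, let $\sigma_d=1+\mu+\dots+\mu^d$ and $\theta^{-1}=e\sum_{d\le h}\sigma_d$. For $d\le h$, induction using (2) gives
$$\varphi_d\le\theta\sigma_d\prod_{t<d}(1+\varphi_t)\le e\theta\sigma_d.$$
The second inequality holds because $\sum_{t<d}\varphi_t\le e\theta\sum_{t<d}\sigma_t\le1$.

Set $n(i)=\lceil\theta^{-1}(1+4\ln i)\rceil$. By Markov's inequality, $\Pr[|A_{ij}|\ge n(i)]\le i^{-4}$. Since $\sum_{i\ge2}(i-1)i^{-4}<1$, some outcome works for all pairs at once. In the three regimes, $\theta^{-1}$ is $O(1)$, $O(h^2)$ and $O(\mu^h)=O(i^\alpha)$ respectively.

**Lower bounds.** List $\Sigma^*$ as $s_1,s_2,\dots$, and let $L_i=\Sigma^*\setminus\{s_i\}$. For $i\ne j$, any finite list of strings from $A_{ij}\setminus\{s_i,s_j\}$ begins an annotated enumeration of both $L_i$ and $L_j$. Therefore $\max(n(i),n(j))>|A_{ij}|-2$. It remains to find a large $A_{ij}$ with $i\ne j$ and $i,j\le M$, for large $M$.

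We use the following averaging bound. If $m$ objects are divided into at most $r\le m/2$ classes, then a uniformly random pair of distinct objects lies in one class with probability at least
$$\frac{m/r-1}{m-1}\ge\frac1{2r}.\tag{3}$$
Fix a letter $a$.

**Case 1: $q>k$.** Take the largest $h$ with $q^{h+1}<M$. Two indices give $a^h$ the same trace, and for them $|A_{ij}|\ge h+1=\Omega(\log M)$.

**Case 2: $q=k$.** Take the largest $h$ with $2q^{2h+1}\le M$. At least $2q^h$ indices give $a^h$ a common trace. Choose a random pair of them. Consider the strings $a^tey$ with $0\le t\le h$, $e\in\Sigma\setminus\{a\}$ and $|ey|=d$, where $1\le d\le h$. Only $d$ entries of the trace of such a string can vary among these indices. By (3), the string lies in $A_{ij}$ with probability at least $1/(2q^d)$. Thus
$$\mathbb E|A_{ij}|\ge(h+1)\sum_{d=1}^h\frac{(k-1)k^{d-1}}{2k^d}\ge\frac{h(h+1)}4=\Omega(\log^2M).$$

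**Case 3: $q<k$.** Take the largest $h$ with $2q^{h+1}\le M$, and choose a random pair of distinct indices up to $M$. Applying (3) to each string of length $h$ gives $\mathbb E|A_{ij}|\ge k^h/(2q^{h+1})=\Omega(M^\alpha)$. ∎

## 6 Conclusion and Discussion

The palette of size $k+1$ is optimal in two senses. It is the smallest with which a Borel local rule identifies all languages. It is also the smallest with which arbitrary colorings always achieve a logarithmic sample bound. For local rules, the quantity that matters is the growth rate of the languages, and the carry scheme achieves the optimum at every growth rate.

Three gaps remain. When $\lambda$ is an integer, we have not decided whether a non-Borel local scheme can use $\lambda$ colors instead of $\lambda+1$. At $q=k$, the optimal sample bound lies between $\log^2$ and $\log^3$ of the index. Finally, we do not know whether the exponent $2\ell+1$ in Theorem 3 is necessary for local schemes.

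## Appendix A. Two Colors for a Known Collection

A *quasi-kernel* of a loopless digraph is a set of vertices with no arc between any two of them, which every vertex can reach in at most two steps. Every finite loopless digraph has one (Chvátal and Lovász, 1974).

The same holds for countable digraphs with finite out-degrees, by compactness. Each requirement involves finitely many vertices, and any finite set of requirements is met by a quasi-kernel of the subgraph induced on the vertices involved.

*Proof of Theorem 5.* List the nonempty residuals of the members of the collection, without repetition, as $V=\{R_1,R_2,\dots\}$. This list includes the members themselves. Write $R\equiv_nR'$ if the two languages contain the same strings of length at most $n$.

**Construction.** Put $d_j=2^{j+1}$ and $e_j=2j+2d_j$. Let $U_j$ consist of $\emptyset$ together with a finite initial segment of $V$ that contains every nonempty $x^{-1}R_j$ with $|x|\le e_j$. Choose $n_j$ so that no two distinct members of $U_j$ are $\equiv_{n_j}$-equivalent.

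We define disjoint sets $M_1,M_2,\ldots\subseteq V$ in turn. Call $Q\in V$ *$j$-eligible* if $Q\notin M_1\cup\dots\cup M_{j-1}$ and $Q\equiv_{n_j}P$ for some nonempty $P\in U_j$ with $P\ne Q$. This $P$ is unique, and we denote it by $p_j(Q)$. We have $Q\notin U_j$, so $p_j(Q)$ precedes $Q$ in the list.

Form a digraph on the $j$-eligible languages, with an arc from $Q$ to $Q'\ne Q$ when $Q'=y^{-1}Q$ for some $|y|\le d_j$. Let $M_j$ be a quasi-kernel of this digraph.

Define $f(Q)=1-f(p_j(Q))$ for $Q\in M_j$, and let $f$ be $0$ on all other languages. This is a valid recursion on position in the list. The state scheme $c_L(u)=f(u^{-1}L)$ is Borel, because $f$ has countable support.

**Verification.** By Fact 6, it suffices to show that no $Q\in V$ with
$$R_j\cap\Sigma^{\le n_j+e_j}\subseteq Q\subsetneq R_j$$
is faithful in $R_j$. For such a $Q$,
$$x^{-1}Q\equiv_{n_j}x^{-1}R_j\in U_j\qquad\text{whenever }|x|\le e_j.\tag{4}$$

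Let $s$ be a shortest string in $R_j\setminus Q$, so that $|s|>n_j+e_j$. For $0\le t<2j$, let $x_t$ be its prefix of length $t$, and let $Q_t=x_t^{-1}Q$. Each $Q_t$ is nonempty by (4), since $x_t^{-1}R_j\not\equiv_{n_j}\emptyset$. The shortest string on which $Q_t$ and $x_t^{-1}R_j$ differ has length $|s|-t$.

The languages $Q_t$ are distinct. Indeed, if $Q_t=Q_{t'}$, then (4) gives $x_t^{-1}R_j=x_{t'}^{-1}R_j$, and comparing the shortest differences gives $t=t'$.

If $Q_t$ and $Q_{t'}$ both lie in $M_i$, with $t\neq t'$, then $|t-t'|>d_i$. So the number of the $Q_t$ that lie in $M_1\cup\dots\cup M_{j-1}$ is at most
$$\sum_{i<j}\Big(\frac{2j}{d_i}+1\Big)<2j.$$
Some $Q_t$ is therefore $j$-eligible, and it reaches $M_j$ in at most two arcs. This gives a string $u$ with $|u|\le e_j$ and $u^{-1}Q\in M_j$. In particular, $u\in\mathrm{Pref}(Q)$.

By (4), $p_j(u^{-1}Q)=u^{-1}R_j$. Hence $c_Q(u)=1-c_{R_j}(u)$, and $Q$ is not faithful in $R_j$. ∎
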